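# Swap Regret in Online Portfolio Selection via Harmonic Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cover's universal portfolio competes with every constant portfolio without any assumption on the market. We ask for the stronger guarantee of low swap regret, where the comparator may apply an arbitrary map to the investor's own portfolios. Known fast rates for swap regret over convex sets assume Lipschitz and smooth losses, and the logarithmic return is neither.

For $d+1$ assets, we give an explicit algorithm with swap regret $O(T^{d/(d+2)}(\log T)^{2/(d+2)}+\log(1/\delta))$ with probability $1-\delta$, against arbitrary adaptive returns. The same rate is achievable on every convex body of dimension $d$, which covers constrained portfolios and quantum states. It still holds when each swap is restricted to its own time window, and for this windowed regret we prove a lower bound that matches up to a constant depending only on $d$. The exponent is also optimal for ordinary swap regret if the investor must keep up with one given benchmark strategy. For ordinary swap regret alone we prove a lower bound of $T^{1-O(\log d/\sqrt d)}$, so the optimal exponent tends to one with the number of assets. Its exact value remains open.

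## 1 Introduction

We study online portfolio selection over a compact convex set $K$ of dimension $d\ge1$. In round $t=1,\dots,T$, the investor draws a portfolio $x_t\in K$. At the same time, the market picks a *return* $r_t$, which is a nonnegative affine function on $K$ that is not identically zero. The investor's wealth is multiplied by $r_t(x_t)$, and $r_t$ is revealed. In the classical problem, $K$ is the simplex on $d+1$ assets and $r_t(x)$ is the inner product of $x$ with a vector of price relatives.

Cover (1991) showed that the logarithm of the investor's wealth can stay within $O(d\log T)$ of that of the best constant portfolio. This does not prevent a rival from profiting from systematic mistakes, by holding $\sigma(x)$ whenever the investor holds $x$. The best such rival is measured by the *swap regret*
$$\mathsf{SReg}:=\sup_{\sigma:K\to K}\ \sum_{t=1}^T\log\frac{r_t(\sigma(x_t))}{r_t(x_t)}.$$

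We consider two further quantities. The *windowed swap regret* lets the rival choose, for each portfolio, an interval of time during which it is replaced:
$$\mathsf{WSReg}:=\sum_{x\in\{x_1,\dots,x_T\}}R(x),\qquad R(x):=\sup_{I,\ w\in K}\ \sum_{t\in I:\,x_t=x}\log\frac{r_t(w)}{r_t(x)}.$$
Here $I$ ranges over the intervals of $\{1,\dots,T\}$, including the empty one. Thus $\mathsf{WSReg}$ bounds $\mathsf{SReg}$, and also the swap regret on every interval. Next, if a benchmark strategy announces $b_t\in K$ before each round, the *benchmark regret* is
$$\mathsf{BReg}:=\sum_{t=1}^T\log\frac{r_t(b_t)}{r_t(x_t)}.$$
Keeping both $\mathsf{SReg}$ and $\mathsf{BReg}$ small means repairing a given strategy without giving up its growth rate.

Stoltz and Lugosi (2005) introduced regret of this kind to portfolio selection and obtained logarithmic bounds for *linear* maps $\sigma$. For arbitrary maps, Fishelson et al. (2025) obtained $\tilde O(T^{d/(d+2)})$ for losses that are Lipschitz, smooth and strongly convex. The loss $-\log r_t$ need not have any of these properties. Luo et al. (2025) obtained $\tilde O(T^{1/3})$ for the binary log loss, which is the market with two assets of which exactly one pays in each round.

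For general markets, the best approach known to us rounds Cover's algorithm to a uniform grid inside the reduction of Blum and Mansour (2007). It uses about $\varepsilon^{-d}$ points and loses $\varepsilon$ per round, which gives the exponent $d/(d+1)$. We show that the rate
$$\Psi_d(T):=T^{\frac d{d+2}}\,\big(\log (T+1)\big)^{\frac2{d+2}}$$
is achievable in every market and on every $K$, and that it is the minimax rate of $\mathsf{WSReg}$.

### 1.1 Contributions and Technical Overview

- In Section 3, we reduce all three regrets to a one-round property of a finite set $Z\subset K$, which we call $\varepsilon$-*hedging*. It makes the square root of a rival's relative wealth nearly a supermartingale. This controls the realized regret directly, even though the losses are unbounded.

- In Section 4, we construct a hedging set of size $O_d(\varepsilon^{-d/2})$ on the simplex. We scale each coordinate, add one, and round it without bias to a neighbouring perfect square. The harmonic mean of the result is at least the scaled coordinate. Together with a fixed point computation, this gives regret $236\,\Psi_d(T)+2\log(2/\delta)$ (Theorem 1).

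- In Section 5, we obtain the rate $O_d(\Psi_d(T))$ on every convex body, with no dependence on its shape (Theorem 2). The grid is replaced by the nodes of a positive cubature formula.

- In Section 6, we prove three lower bounds. On every body, $\mathbb E[\mathsf{WSReg}]=\Omega_d(\Psi_d(T))$, including the logarithmic factor (Theorem 3). On every body, one of $\mathbb E[\mathsf{SReg}]$ and $\mathbb E[\mathsf{BReg}]$ is $\Omega_d(T^{d/(d+2)})$ (Theorem 4). On the simplex, $\mathbb E[\mathsf{SReg}]\ge T^{1-O(\log d/\sqrt d)}$ (Theorem 5). The last bound does not match our upper bound, and we do not claim that $d/(d+2)$ is optimal for $\mathsf{SReg}$ alone.

### 1.2 Related Work

**Swap regret over convex sets.** Fishelson et al. (2025) combine the Blum–Mansour reduction with randomized rounding, and bound the regret of the learner's distributions. Hu, Schneider and Wu (2026) obtain $\tilde O(\sqrt T)$ for Lipschitz convex losses on an interval. The reductions of Dagan et al. (2024) and Peng and Rubinstein (2024) apply in high dimension, but their average regret decays only logarithmically in $T$. Deviations restricted to selected times go back to Lehrer (2003) and Blum and Mansour (2007).

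**Discretizing the log loss.** Grids that are uniform in square-root coordinates were used by de Rooij and van Erven (2009) and Kotłowski et al. (2016). Luo et al. (2025) showed that a probability can be randomly rounded to such a grid with second-order loss for both outcomes, by controlling the expected reciprocal. Lemma 3 is a multivariate rounding of this kind. They bound the distributional regret by $O(T^{1/3}\log^{2/3}T)$, and prove nonconstructively that the expected realized regret can be $O(T^{1/3}\log^{5/3}T)$.

**Forecasting by fixed points.** Randomizing around a fixed point is a technique of Kakade and Foster (2008) and Foster and Hart (2021). Playing so that a gambler's capital cannot grow is defensive forecasting (Vovk et al., 2005). Taking the square root of a likelihood ratio is standard in density estimation (Barron and Cover, 1991). Calibrating a given binary predictor while preserving its loss is studied by Kuleshov and Ermon (2017), Okoroafor et al. (2024), and Hu, Tian and Yang (2026).

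**Lower bounds.** Qiao and Valiant (2021) introduced the method of preventing a forecaster from cancelling its earlier errors. The $\Omega(T^{0.54389})$ bound of Dagan et al. (2025) for binary calibration gives $\mathbb E[\mathsf{SReg}]=\Omega(T^{0.087})$ through Pinsker's inequality. Hard sequences indexed by a tree appear in Dagan et al. (2024), Peng and Rubinstein (2024), and Peng (2025), for horizons that are bounded in terms of the dimension. Theorem 5 iterates a tree construction at shrinking scales, so that it applies as $T\to\infty$ in a fixed dimension.

## 2 Preliminaries and Background

**Notation.** We write $[n]=\{1,\dots,n\}$, $\Delta_k$ for the probability simplex in $\mathbb R^k$, and $e_i$ for the standard basis vectors. The Euclidean norm is $|\cdot|$ and the $\ell_1$ norm is $\|\cdot\|_1$. Constants hidden in $O_d$ and $\Omega_d$ depend only on $d$. We assume $T\ge2$.

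**Convex bodies.** The problem is invariant under affine bijections of $K$. We use two classical facts.

**Lemma 1** (John, 1948). *After an affine change of coordinates, $K\subset\mathbb R^d$ and $B(0,1/d)\subseteq K\subseteq B(0,1)$, where $B$ denotes a closed Euclidean ball.*

In these coordinates $-y/d\in K$ for all $y\in K$. Hence every return satisfies
$$\max_K r\le(d+1)\,r(0).\tag{1}$$

**Lemma 2** (Tchakaloff, 1957). *For every $m$, there are at most $\binom{m+d}{d}$ points $z\in K$ and weights $\omega_z>0$ such that $\int_Kf=\sum_z\omega_zf(z)$ for all polynomials $f$ of degree at most $m$.*

**Problem setting.** In the upper bounds, $b_t$ and $r_t$ may depend on the whole past. The return $r_t$ may also depend on the distribution of $x_t$, but not on its realization. In the lower bounds, the market is random and oblivious. If $r_t(x_t)=0$ in some round, all regrets are defined to be $+\infty$. Our algorithms play in the relative interior of $K$, where every return is positive.

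## 3 Implications of Hedging Sets

**Definition 1.** A finite subset $Z$ of the relative interior of $K$ is *$\varepsilon$-hedging* if, for every map $g:Z\to K$, there is a distribution $P$ on $Z$ such that
$$\mathbb E_{z\sim P}\sqrt{\frac{r(g(z))}{r(z)}}\le\sqrt{1+\varepsilon}\qquad\text{for every return }r.\tag{2}$$

Given such a set, we pool all rivals into one and hedge against it. Let $\pi$ be the law of an independent pair $(I,w)$, with $I$ uniform among the intervals of $[T]$ and $w$ uniform in $K$. Define
$$W_t(z,I,w)=\prod_{\tau\le t:\ \tau\in I,\ x_\tau=z}\frac{r_\tau(w)}{r_\tau(z)},\qquad S_t(z)=\mathbb E_\pi W_t(z,I,w),$$
$$\Pi_t=\prod_{z\in Z}S_t(z),\qquad B_t=\prod_{\tau\le t}\frac{r_\tau(b_\tau)}{r_\tau(x_\tau)}.$$
The empty interval ensures that $S_t(z)>0$.

**Algorithm 1.** In round $t$:

1. For each $z\in Z$, compute
$$\bar w_t(z)=\frac{\mathbb E_\pi\big[W_{t-1}(z,I,w)\,(w\,\mathbb 1[t\in I]+z\,\mathbb 1[t\notin I])\big]}{S_{t-1}(z)},\qquad g_t(z)=\frac{\Pi_{t-1}\bar w_t(z)+B_{t-1}b_t}{\Pi_{t-1}+B_{t-1}}.$$
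2. Choose a distribution $P_t$ that satisfies (2) for $g_t$.
3. Draw $x_t\sim P_t$ and observe $r_t$.

If no benchmark is given, take $b_t$ to be any fixed point of $K$.

**Proposition 1.** *If $Z$ is $\varepsilon$-hedging, then with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\max\{\mathsf{WSReg},\mathsf{BReg}\}\le\varepsilon T+(d+3)|Z|\log(T+1)+2\log(2/\delta).$$
*The same bound holds in expectation with $\log2$ in place of the last term.*

*Proof.* Let $M_t=(\Pi_t+B_t)/2$, so that $M_0=1$. If $x_t=z$, then $S_t(z)=S_{t-1}(z)\,r_t(\bar w_t(z))/r_t(z)$ because $r_t$ is affine. The other factors of $\Pi_t$ do not change. Using affinity again,
$$M_t=M_{t-1}\,\frac{r_t(g_t(x_t))}{r_t(x_t)}.$$
By (2), $\mathbb E\sqrt{M_T}\le(1+\varepsilon)^{T/2}$. Markov's inequality gives $\log M_T\le\varepsilon T+2\log(1/\delta)$ with probability at least $1-\delta$. Jensen's inequality gives $\mathbb E\log M_T\le\varepsilon T$.

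We have $\mathsf{BReg}=\log B_T\le\log(2M_T)$. For $\mathsf{WSReg}$ we use the volume argument of Blum and Kalai (1999). Fix $z$, $I$ and $w^*\in K$, and let $\alpha=1/(T+1)$. The set $(1-\alpha)w^*+\alpha K$ has an $\alpha^d$ fraction of the volume of $K$. Each of its points $w$ satisfies
$$W_T(z,I,w)\ge(1-\alpha)^TW_T(z,I,w^*)\ge e^{-1}W_T(z,I,w^*).$$
There are at most $T^2$ intervals, so $\log S_T(z)\ge R(z)-(d+3)\log(T+1)$. Summing over $z$ and using $\Pi_T\le2M_T$ finishes the proof. ∎

## 4 Achieving Low Swap Regret on the Simplex

Let $k=d+1$ and $K=\Delta_k$. A return is now $r(x)=\langle r,x\rangle$ for a nonzero vector $r\ge0$. Fix $\varepsilon\in(0,1]$ and set $\Lambda=k/\varepsilon$. Let $\phi:[1,\infty)\to[1,\infty)$ be the piecewise linear function with breakpoints $\phi(j^2)=j$ for $j=1,2,\dots$

**Algorithm 2 (harmonic rounding).** Given $x\in\Delta_k$, draw $U$ uniformly from $[0,1)$ and set
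$$Y_i=\big\lfloor\phi(\Lambda x_i+1)+U\big\rfloor^2\qquad(i\in[k]).$$
Output $z=Y/\|Y\|_1$.

**Lemma 3.** *For every $x\in\Delta_k$ and every nonzero $r\ge0$,*
$$\mathbb E\|Y\|_1=\Lambda+k\qquad\text{and}\qquad\mathbb E\,\frac{\Lambda\langle r,x\rangle}{\langle r,Y\rangle}\le1.$$

*Proof.* Fix $i$, and write $y=\Lambda x_i+1\in[A,B)$ with $A=j^2$ and $B=(j+1)^2$. Then $Y_i\in\{A,B\}$ and $\mathbb EY_i=y$, which gives the first claim.

On $\{A,B\}$ we have $1/Y_i=(A+B-Y_i)/(AB)$. Since $A+B-1=2j(j+1)$, the AM–GM inequality gives
$$\mathbb E\frac{\Lambda x_i}{Y_i}=\frac{(y-1)(A+B-y)}{AB}\le\frac{(A+B-1)^2}{4AB}=1.$$
This is a case of the Shisha–Mond (1967) bound on the gap between arithmetic and harmonic means.

The second claim is trivial if $\langle r,x\rangle=0$. Otherwise, Cauchy–Schwarz gives $\langle r,x\rangle^2\le\langle r,Y\rangle\sum_ir_ix_i^2/Y_i$, that is,
$$\frac{\Lambda\langle r,x\rangle}{\langle r,Y\rangle}\le\sum_i\frac{r_ix_i}{\langle r,x\rangle}\cdot\frac{\Lambda x_i}{Y_i}.$$
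The right side has expectation at most one. ∎

**Proposition 2.** *The set $Z$ of all possible outputs of Algorithm 2 is $\varepsilon$-hedging, and $|Z|\le9(d+1)(50/\varepsilon)^{d/2}$.*

*Proof.* Given $g:Z\to\Delta_k$, define
$$F(x)=\frac{\mathbb E\big[\|Y\|_1\,g(z)\big]}{\Lambda+k},$$
where $(Y,z)$ is produced by Algorithm 2 on input $x$. By Lemma 3, $F$ maps $\Delta_k$ to itself. The law of $Y$ is continuous in $x$, so Brouwer's theorem gives a fixed point $x=F(x)$. Let $P$ be the law of $z$ at this point. By Cauchy–Schwarz and Lemma 3,
$$\left(\mathbb E\sqrt{\frac{\langle r,g(z)\rangle}{\langle r,z\rangle}}\right)^2\le\mathbb E\big[\|Y\|_1\langle r,g(z)\rangle\big]\;\mathbb E\frac1{\langle r,Y\rangle}=(\Lambda+k)\,\mathbb E\frac{\langle r,x\rangle}{\langle r,Y\rangle}\le1+\varepsilon.$$
The bound on $|Z|$ counts lattice points near a sphere and is proved in Appendix A. ∎

**Theorem 1.** *Let $K=\Delta_{d+1}$, and suppose that $\varepsilon:=200\,\Psi_d(T)/T\le1$. With the set of Proposition 2, Algorithm 1 guarantees, with probability at least $1-\delta$,*
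$$\max\{\mathsf{SReg},\mathsf{WSReg},\mathsf{BReg}\}\le236\,\Psi_d(T)+2\log(2/\delta).$$
*For fixed $d$, it uses $\mathrm{poly}(T)$ arithmetic operations.*

*Proof.* In Proposition 1, the first term equals $200\Psi_d(T)$. The second is at most $9(d+1)(d+3)2^{-d}\Psi_d(T)\le36\Psi_d(T)$. The running time is discussed in Appendix A. ∎

Suppose that each return is a basis vector $e_{y_t}$. Then $x_t$ is a forecast of an outcome $y_t\in[k]$, and
$$\mathsf{SReg}=\sum_xn(x)\,\mathrm{KL}(\rho_x\|x),\tag{3}$$
where $n(x)$ counts the rounds with forecast $x$ and $\rho_x$ is the empirical distribution of their outcomes. This is the multiclass form of the KL-calibration error of Luo et al. (2025), who asked for an explicit high-probability bound when $k=2$.

**Corollary 1.** *For every fixed $k\ge2$, there is a polynomial-time forecaster whose KL-calibration error is $O_k\big(T^{\frac{k-1}{k+1}}(\log T)^{\frac2{k+1}}\big)+2\log(2/\delta)$ with probability at least $1-\delta$. Its log loss exceeds that of a given benchmark forecaster by at most the same amount.*

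For the finitely many $T$ excluded by Theorem 1, the uniform forecast suffices.

## 5 Achieving the Same Rate on Every Convex Body

A general body has no coordinates to round. We use instead a net that approximates all nonnegative affine functions at once, in a chi-squared sense. We work in the coordinates of Lemma 1.

**Lemma 4.** *For every $\varepsilon\in(0,1]$, there is a set $Z$ of $O_d(\varepsilon^{-d/2})$ interior points with the following property. For each $x\in K$, some $z\in Z$ satisfies*
$$(r(z)-r(x))^2\le\frac\varepsilon2\,r(z)\,r(0)\qquad\text{for every affine }r\ge0\text{ on }K.\tag{4}$$

The geometric content of the lemma is a covering bound for the metric of Dubiner (1995), which Dai and Prymak (2024) established in their construction of optimal polynomial meshes. Appendix B gives a self-contained proof along the same lines, using localized polynomials and Lemma 2.

**Proposition 3.** *The set $Z$ of Lemma 4 is $\varepsilon$-hedging.*

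*Proof.* Fix $g:Z\to K$, and let $r$ be a random return with finite support. Let $x$ maximize $\mathbb E\log r(x)$ over $K$. Then $r(x)>0$ almost surely, and first-order optimality gives
$$\mathbb E\frac{r(y)}{r(x)}\le1\qquad\text{for all }y\in K.\tag{5}$$
Choose $z$ for this $x$ as in (4). By (5), the affine function $f(y)=1-\mathbb E[r(y)/r(x)]$ takes values in $[0,1]$ on $K$, and $f(x)=0$. Applying (4) to $f$ gives $f(z)\le\varepsilon/2$. Applying (4) to $r$, and then (5) at $y=0$, gives
$$\mathbb E\frac{r(x)}{r(z)}=1+f(z)+\mathbb E\frac{(r(z)-r(x))^2}{r(z)\,r(x)}\le1+\frac\varepsilon2+\frac\varepsilon2\,\mathbb E\frac{r(0)}{r(x)}\le1+\varepsilon.$$
By Cauchy–Schwarz and (5) at $y=g(z)$,
$$\mathbb E\sqrt{\frac{r(g(z))}{r(z)}}\le\sqrt{\mathbb E\frac{r(g(z))}{r(x)}}\,\sqrt{\mathbb E\frac{r(x)}{r(z)}}\le\sqrt{1+\varepsilon}.$$
Von Neumann's minimax theorem now shows that, for any finite family of returns, some $P$ satisfies (2) on that family. The distributions on $Z$ form a compact set and each constraint is closed, so a single $P$ satisfies all of them. ∎

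Taking $\varepsilon=\Psi_d(T)/T$ in Proposition 1 proves the following.

**Theorem 2.** *For every compact convex $K$ of dimension $d$, there is an algorithm such that, with probability at least $1-\delta$,*
$$\max\{\mathsf{SReg},\mathsf{WSReg},\mathsf{BReg}\}\le O_d(\Psi_d(T))+2\log(2/\delta).$$
*The expectation of the left side is $O_d(\Psi_d(T))$.*

We make no claim about running time for general $K$. One example is the set of $m\times m$ density matrices with returns $\rho\mapsto\operatorname{tr}(E_t\rho)$, where $E_t\succeq0$. This is online learning of quantum states under log loss, and the swap regret is $\tilde O(T^{(m^2-1)/(m^2+1)})$ for fixed $m$.

## 6 Lower Bounds

The proofs for this section are in Appendix C. In each theorem, $T$ is sufficiently large in terms of $d$.

**Theorem 3.** *For every $K$ of dimension $d$, there is an oblivious random market in which every algorithm has $\mathbb E[\mathsf{WSReg}]=\Omega_d(\Psi_d(T))$. Hence the minimax expected windowed swap regret is $\Theta_d(\Psi_d(T))$ on every $K$.*

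In the proof, the log-optimal portfolio sweeps through a cube, one dyadic subcube at a time. A portfolio held for $n$ rounds must then be wrong by about $(n/T)^{1/d}$ or more during some window, which costs $n^{1+2/d}T^{-2/d}$. A frequently held portfolio also meets a run of unfavourable returns that costs $\log T$. Balancing these two costs gives exactly $\Psi_d(T)$.

**Theorem 4.** *For every $K$ of dimension $d$, there are a deterministic benchmark sequence and an oblivious random market for which every algorithm has*
$$\max\{\mathbb E[\mathsf{SReg}],\mathbb E[\mathsf{BReg}]\}=\Omega_d\big(T^{d/(d+2)}\big).$$

Without windows or a benchmark, an investor can offset the early errors of a portfolio by holding it again later. The last theorem limits how much this can help.

**Theorem 5.** *There are absolute constants $C$ and $d_0$ such that the following holds for $K=\Delta_{d+1}$ with $d\ge d_0$. There is an oblivious random market in which every algorithm has*
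$$\mathbb E[\mathsf{SReg}]\ge T^{1-C\log d/\sqrt d}.$$

The market is built from blocks of $2^{\Theta(\sqrt d)}$ phases. After any phase, all remaining phases of the block favour assets from a small random set that has not yet been revealed. Reusing a portfolio therefore reduces its expected error by at most a factor $O(\sqrt d)$. Nesting the blocks multiplies the horizon by $2^{\Theta(\sqrt d)}$ at each level, while the average error falls only by a factor polynomial in $d$.

## 7 Conclusion and Future Directions

Swap regret of order $T^{d/(d+2)}(\log T)^{2/(d+2)}$ is achievable in portfolio selection with no assumption on the returns or on the shape of the feasible set. This is the minimax rate for windowed swap regret, and its exponent is optimal for swap regret with a benchmark. Two questions remain.

1. For ordinary swap regret, the optimal exponent lies between $1-O(\log d/\sqrt d)$ and $1-2/(d+2)$. Where in this range is it?
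2. Can the rate of Theorem 1 be attained in time polynomial in both $d$ and $T$?

## References

- Barron, A. and Cover, T. (1991). Minimum complexity density estimation. *IEEE Trans. Inf. Theory*.
- Blum, A. and Kalai, A. (1999). Universal portfolios with and without transaction costs. *Machine Learning*.
- Blum, A. and Mansour, Y. (2007). From external to internal regret. *JMLR*.
- Cover, T. (1991). Universal portfolios. *Mathematical Finance*.
- Dagan, Y., Daskalakis, C., Fishelson, M. and Golowich, N. (2024). From external to swap regret 2.0. *STOC*.
- Dagan, Y., Daskalakis, C., Fishelson, M., Golowich, N., Kleinberg, R. and Okoroafor, P. (2025). Breaking the $T^{2/3}$ barrier for sequential calibration. *STOC*.
- Dai, F. and Prymak, A. (2024). Optimal polynomial meshes exist on any multivariate convex domain. *Found. Comput. Math.*
- de Rooij, S. and van Erven, T. (2009). Learning the switching rate by discretising Bernoulli sources online. *AISTATS*.
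- Dubiner, M. (1995). The theory of multi-dimensional polynomial approximation. *J. Anal. Math.*
- Fishelson, M., Kleinberg, R., Okoroafor, P., Paes Leme, R., Schneider, J. and Teng, Y. (2025). Full swap regret and discretized calibration. *ALT*.
- Foster, D. and Hart, S. (2021). Forecast hedging and calibration. *J. Political Economy*.
- Hu, L., Schneider, J. and Wu, Y. (2026). Near-optimal swap regret minimization for convex losses. arXiv:2602.08862.
- Hu, L., Tian, K. and Yang, C. (2026). Optimal recalibration of an online predictor. arXiv:2607.19689.
- John, F. (1948). Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*.
- Kakade, S. and Foster, D. (2008). Deterministic calibration and Nash equilibrium. *J. Comput. Syst. Sci.*
- Kotłowski, W., Koolen, W. and Malek, A. (2016). Online isotonic regression. *COLT*.
- Kuleshov, V. and Ermon, S. (2017). Estimating uncertainty online against an adversary. *AAAI*.
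- Lehrer, E. (2003). A wide range no-regret theorem. *Games Econ. Behav.*
- Luo, H., Senapati, S. and Sharan, V. (2025). Simultaneous swap regret minimization via KL-calibration. arXiv preprint.
- Okoroafor, P., Kleinberg, R. and Sun, W. (2024). Faster recalibration of an online predictor via approachability. *AISTATS*.
- Peng, B. (2025). High dimensional online calibration in polynomial time. arXiv preprint.
- Peng, B. and Rubinstein, A. (2024). Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*.
- Qiao, M. and Valiant, G. (2021). Stronger calibration lower bounds via sidestepping. *STOC*.
- Shisha, O. and Mond, B. (1967). Bounds on differences of means. In *Inequalities*, Academic Press.
- Stoltz, G. and Lugosi, G. (2005). Internal regret in on-line portfolio selection. *Machine Learning*.
- Tchakaloff, V. (1957). Formules de cubatures mécaniques à coefficients non négatifs. *Bull. Sci. Math.*
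- Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. *AISTATS*.

## Appendix A. Deferred proofs and discussion in Section 4

### A.1 The size of the grid

Let $J=(\sqrt{Y_i})_{i\in[k]}$, a vector of positive integers. Each $J_i$ is within $1$ of $\sqrt{\Lambda x_i+1}$, and the vector of these square roots has norm $\varrho=\sqrt{\Lambda+k}$. The unit cubes $J-[0,1)^k$ are therefore disjoint, lie in the positive orthant, and lie within $2\sqrt k$ of the sphere of radius $\varrho$.

The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. Also, $\varrho+2\sqrt k\le(2+\sqrt2)\sqrt{k/\varepsilon}$. Comparing volumes, the number of possible $J$ is at most
$$2^{-k}\Big(\frac{2\pi e}k\Big)^{k/2}\cdot4\sqrt k\cdot k\,(\varrho+2\sqrt k)^{k-1}\le4k\sqrt{\frac{\pi e}2}\left(\frac{\pi e\,(2+\sqrt2)^2}{2\varepsilon}\right)^{d/2}\le9k\Big(\frac{50}\varepsilon\Big)^{d/2}.$$

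### A.2 Computational cost

Fix the integer parts of the numbers $\phi(\Lambda x_i+1)$ and the order of their fractional parts. On the closure of the resulting polytope, the law of $Y$ is affine in $x$, and hence so is $F$. There are at most $k!$ such polytopes for each vector $J$ counted above. A fixed point is found by solving one linear program in $k$ variables on each polytope.

The quantities $S_t(z)$ and $\bar w_t(z)$ require $O_d(T^2)$ integrals over the simplex of polynomials of degree at most $T+1$. Expanding into monomials evaluates them in $T^{O(d)}$ operations.

## Appendix B. Deferred proofs in Section 5

### B.1 Proof of Lemma 4

Fix an integer $n\ge1$. Let $Z_0$ be the set of nodes from Lemma 2 for degree $d(d+3)n$, so that $|Z_0|=O_d(n^d)$. Let $\mathcal A$ be the compact set of affine functions that map $K$ into $[0,1]$. Fix $x\in K$, and for $f\in\mathcal A$ define
$$\gamma_f=\frac{\sqrt{f(x)}}n+\frac1{n^2},\qquad L_f(y)=\frac{f(y)-f(x)}{\gamma_f}.$$

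**Step I: a localized polynomial.** We claim that for each $f\in\mathcal A$ there is a polynomial $p_f$ of degree at most $n-1$ such that, on $K$,
$$0\le p_f\le\frac{12}{1+|L_f|},\qquad\text{and}\qquad p_f\ge\frac15\ \text{ wherever }|L_f|\le1.\tag{6}$$

Write $f(y)=2\sin^2A$ and $f(x)=2\sin^2B$ with $A,B\in[0,\pi/4]$. Let $\Phi(\alpha)=\big(\frac{\sin n\alpha}{n\sin\alpha}\big)^2$ be the normalized Fejér kernel, and set
$$p_f(y)=\Phi(A-B)+\Phi(A+B).$$
The kernel is a linear combination of $\cos2j\alpha$ for $0\le j<n$. Hence $p_f$ is a polynomial of degree at most $n-1$ in $\cos2A=1-f(y)$.

Put $q=n\,|\sqrt{f(y)}-\sqrt{f(x)}|$. Since $|\sin(A\pm B)|\ge|\sin A-\sin B|=q/(\sqrt2\,n)$, we have
$$p_f(y)\le2\min\{1,2/q^2\}\le\frac{12}{(1+q)^2}.$$
Factoring $f(y)-f(x)$ as a difference of squares gives
$$\frac qn\max\Big\{\sqrt{f(x)},\frac qn\Big\}\le|f(y)-f(x)|\le\frac qn\Big(2\sqrt{f(x)}+\frac qn\Big).$$
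The right inequality gives $1+|L_f(y)|\le(1+q)^2$, which proves the upper bound in (6). The left inequality shows that $|L_f(y)|\le1$ implies $q\le2$. In that case $|A-B|\le q/n\le2/n$, so $p_f(y)\ge(\frac12\sin2)^2\ge1/5$.

**Step II: a node close to $x$.** Regard each $L_f$ as a linear functional of $y-x$. These functionals form a compact set that spans the dual space. Choose $f_1,\dots,f_d$ to maximize the absolute value of their determinant. By Cramer's rule, $|L_f|\le\sum_i|L_{f_i}|$ for every $f\in\mathcal A$.

Let $D=\max_i|L_{f_i}|$ and $Q=\prod_ip_{f_i}^{d+3}$. By (6), $0\le Q\le O_d((1+D)^{-d-3})$ on $K$, and $Q=\Omega_d(1)$ on $K\cap\{D\le1\}$. Let $V>0$ be the volume of the latter set. Contracting towards $x$ and using convexity shows that $K\cap\{D\le s\}$ has volume at most $s^dV$ for $s\ge1$. Summing over dyadic ranges of $D$ gives
$$\int_KQ\sum_iL_{f_i}^2=O_d(V),\qquad\int_KQ=\Omega_d(V).$$
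Both integrands have degree at most $d(d+3)n$, so the cubature formula is exact for them. Its weights are positive, so some $z_0\in Z_0$ has $\sum_iL_{f_i}(z_0)^2=O_d(1)$. Thus, for a constant $C$ that depends only on $d$,
$$|f(z_0)-f(x)|\le C\gamma_f\qquad\text{for all }f\in\mathcal A.\tag{7}$$

**Step III: moving inwards.** Let $\alpha=(d+1)(C^2/4+C/2+1)/n^2$, and assume that $n$ is large enough for $\alpha\le1/2$. Put $Z=(1-\alpha)Z_0$ and $z=(1-\alpha)z_0$.

Inequality (4) is trivial for $r\equiv0$. Otherwise, let $f=r/\max_Kr$. By (7) and AM–GM, $f(z_0)\ge f(x)/2-(C^2/2+C)/n^2$. By (1),
$$f(z)\ge\frac{f(z_0)}2+\frac\alpha{d+1}\ge\frac{f(x)}4+\frac1{n^2}.$$
Also, $|f(z)-f(x)|\le C\gamma_f+\alpha$. Together these give $(f(z)-f(x))^2\le O_d(n^{-2})\,f(z)$. Multiplying by $(\max_Kr)^2$ and using (1),
$$(r(z)-r(x))^2\le O_d(n^{-2})\,r(z)\,r(0).$$
A suitable $n=O_d(\varepsilon^{-1/2})$ yields (4). ∎

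## Appendix C. Deferred proofs in Section 6

Rounds with $r_t\equiv1$ do not affect any of the regrets. We may therefore shorten the horizon by a factor that depends on $d$.

### C.1 A family of markets

Use the coordinates of Lemma 1, and let $a=d^{-3/2}$, so that $[0,a]^d\subseteq K$. For $x\in K$, define a distribution on $[d]\times\{\pm1\}$ by
$$p_x(i,s)=\frac{1+s\langle e_i,x\rangle/2}{2d}\in\Big[\frac1{4d},\frac3{4d}\Big].$$
Given parameters $u_1,\dots,u_T\in K$, the market draws independent outcomes $y_t\sim p_{u_t}$ and sets $r_t(x)=p_x(y_t)$. Since $\sum_y(p_u(y)-p_x(y))^2=|u-x|^2/(8d^2)$,
$$\frac{|u-x|^2}{24d}\le\sum_y\big(\sqrt{p_u(y)}-\sqrt{p_x(y)}\big)^2\le\mathrm{KL}(p_u\|p_x)\le\chi^2(p_u\|p_x)\le\frac{|u-x|^2}{2d}.\tag{8}$$

**Lemma 5.** *If $u,w,x\in K$ and $|u-w|\le|x-w|/14$, then*
$$\mathbb E_{y\sim p_u}\sqrt{p_x(y)/p_w(y)}\le\exp\big(-|x-w|^2/(96d)\big).$$

*Proof.* Let $h^2=\sum_y(\sqrt{p_x}-\sqrt{p_w})^2$. By (8), $\chi^2(p_u\|p_w)\le h^2/16$. By Cauchy–Schwarz, the expectation equals
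$$1-\frac{h^2}2+\sum_y(p_u-p_w)\Big(\sqrt{p_x/p_w}-1\Big)\le1-\frac{h^2}2+h\sqrt{\chi^2(p_u\|p_w)}\le1-\frac{h^2}4.$$
Now apply (8) again. ∎

### C.2 Proof of Theorem 3

Assume $T=2^{dL}$. Divide $[0,a]^d$ into $T$ cells of side $h=aT^{-1/d}$. Let $u_1,\dots,u_T$ be their centres, in depth-first order of the dyadic subdivision. Each dyadic subcube $Q$ then corresponds to an interval of rounds $I_Q$.

Number the investor's distinct portfolios in order of first use. Let $n(x)$ be the number of rounds in which $x$ is played. Call $x$ *heavy* if $n(x)\ge n_0:=T^{1/(d+2)}$, and *light* otherwise. Let $T_{\rm h}$ and $T_{\rm l}$ count the rounds of the two kinds.

**Step I: light portfolios.** For each $x$, fix a sign $s$ with $s\langle e_1,x\rangle\le0$. Call a play of $x$ *bad* if its outcome is $(1,s)$. Every play is bad with conditional probability at least $1/(4d)$. In a bad play, replacing $x$ by $se_1/d\in K$ gains at least $c_0=\log(1+\frac1{2d})$.

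Consider the window that contains only the first play of a portfolio. There are at least $T_{\rm l}/n_0$ distinct portfolios, so
$$\mathbb E[\mathsf{WSReg}]\ge\frac{c_0}{4d}\cdot\frac{\mathbb E[T_{\rm l}]}{n_0}.\tag{9}$$

**Step II: runs.** Let $m=\lfloor\log n_0/(2\log(4d))\rfloor$. Split the first plays of the $j$-th portfolio into $\lfloor n_0/m\rfloor$ consecutive groups of size $m$, and regard plays that never occur as bad. Given the earlier groups, each group is entirely bad with probability at least $(4d)^{-m}\ge n_0^{-1/2}$. The probability that no group is entirely bad is thus at most $\exp(-n_0^{-1/2}\lfloor n_0/m\rfloor)\le T^{-2}$.

By a union bound over $j$, with probability at least $1-1/T$,
$$R(x)\ge c_0m=\Omega_d(\log T)\qquad\text{for every heavy }x.\tag{10}$$

**Step III: bias.** Fix an index $j$ and a dyadic cube $Q$ with centre $w_Q$ and circumradius $\varrho_Q$. Consider the rounds $t\in I_Q$ in which $x_t$ is the $j$-th portfolio and $|x_t-w_Q|\ge14\varrho_Q$. Whether a round qualifies is decided before its outcome is drawn. By Lemma 5, the product over these rounds of
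$$\sqrt{r_t(x_t)/r_t(w_Q)}\;\exp\big(|x_t-w_Q|^2/(96d)\big)$$
has expectation at most one.

There are at most $2T^2$ pairs $(j,Q)$. By Markov's inequality, with probability at least $1-2/T$ all these products are at most $T^3$. On this event,
$$R(x)\ge\frac{n_Q(x)\,|x-w_Q|^2}{48d}-6\log T\qquad\text{whenever }|x-w_Q|\ge14\varrho_Q,\tag{11}$$
where $n_Q(x)$ counts the plays of $x$ in $I_Q$.

Now let $x$ be heavy, and put $n=n(x)$ and $D_0=hn^{1/d}/8$. At most $(2D_0/h+1)^d\le n/2$ centres lie within $D_0$ of $x$. Hence, for some $i\ge0$ and $D=2^iD_0<2$, at least $n2^{-i-2}$ plays of $x$ satisfy $D<|u_t-x|\le2D$.

Consider the dyadic cubes with side in $(aD/32,\,aD/16]$. For large $T$ this side is at least $h$, because $n\ge n_0$. Only $O_d(1)$ of these cubes meet $B(x,2D)$, so one of them, $Q$, accounts for $\Omega_d(n2^{-i})$ of those plays. It has $\varrho_Q\le D/32$ and $|x-w_Q|\ge31D/32$. Since $D^2=4^iD_0^2$, inequality (11) gives
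$$R(x)\ge\Omega_d\big(n^{1+2/d}T^{-2/d}\big)-6\log T.$$

**Step IV: combining the bounds.** With probability at least $1-3/T$, the events of Steps II and III both hold. Every heavy $x$ then satisfies $\log T=O_d(R(x))$, and consequently also $n(x)^{1+2/d}T^{-2/d}=O_d(R(x))$. Take the geometric mean of these bounds with weights $\frac2{d+2}$ and $\frac d{d+2}$. This gives $R(x)=\Omega_d(n(x)\Psi_d(T)/T)$, and so
$$\mathbb E[\mathsf{WSReg}]\ge\Omega_d\big(\Psi_d(T)/T\big)\cdot\big(\mathbb E[T_{\rm h}]-3\big).$$
For large $T$ we have $1/n_0\ge\Psi_d(T)/T$. Averaging the last display with (9) and using $T_{\rm h}+T_{\rm l}=T$ proves the theorem. ∎

### C.3 Proof of Theorem 4

Assume $T=m^{d+2}$ for an integer $m$. Let $G$ be the set of the $N=m^d$ cell centres in the subdivision of $[0,a]^d$ with side $h=a/m$. Give each $g\in G$ a phase of $m^2$ rounds in which $u_t=b_t=g$. Put $V=\mathbb E\sum_t|x_t-u_t|^2$. By (8),
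$$\mathbb E[\mathsf{BReg}]\ge V/(24d).\tag{12}$$

Let $\hat u_t$ be the point of $G$ nearest to $x_t$, with ties broken by a fixed rule. Then $|\hat u_t-u_t|\le2|x_t-u_t|$. Let $\eta=\kappa/m$, where $\kappa\le a/2$ is chosen below, and define
$$\zeta_t(g)=\log\frac{r_t(g+\eta e_1)}{r_t(g-\eta e_1)}.$$
Swap every portfolio whose nearest grid point is $g$ to the better of $g\pm\eta e_1$ in hindsight. This gives
$$\mathsf{SReg}\ge\sum_t\frac12\sum_\pm\log\frac{r_t(\hat u_t\pm\eta e_1)}{r_t(x_t)}+\frac12\sum_g\Big|\sum_{t:\hat u_t=g}\zeta_t(g)\Big|.$$
By (8), the first sum has expectation at least $-(4V+T\eta^2)/2$. The mean of $\zeta_t(g)$ is a difference of two KL divergences, so (8) also gives $|\mathbb E\zeta_t(g)|\le|u_t-g|^2+\eta^2$. Writing $\bar\zeta_t(g)=\zeta_t(g)-\mathbb E\zeta_t(g)$, we obtain
$$\mathbb E[\mathsf{SReg}]\ge\frac12\sum_g\mathbb E\Big|\sum_{t:\hat u_t=g}\bar\zeta_t(g)\Big|-4V-T\eta^2.$$

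Write the inner sum as $X_g+X'_g$, where
$$X_g=\sum_t\mathbb 1[u_t=g]\,\bar\zeta_t(g),\qquad X'_g=\sum_t\big(\mathbb 1[\hat u_t=g]-\mathbb 1[u_t=g]\big)\,\bar\zeta_t(g).$$
We have $|\zeta_t(g)|\le2\eta$. Moreover, each of the events $\zeta_t(g)\ge2\eta/3$ and $\zeta_t(g)\le-2\eta/3$ has probability at least $1/(4d)$. Since $X_g$ is a sum of $m^2$ i.i.d. centred terms, $\mathbb EX_g^2=\Omega_d(\eta^2m^2)$ and $\mathbb EX_g^4=O(\eta^4m^4)$. Hölder's inequality then gives $\mathbb E|X_g|\ge c_1\eta m$, where $c_1>0$ depends only on $d$.

Each $X'_g$ is a sum of martingale differences. The expected number of rounds with $\hat u_t\ne u_t$ is at most $4V/h^2$, and each such round contributes to two of these sums. Hence $\sum_g\mathbb E(X_g')^2\le32\eta^2V/h^2$, and $\sum_g\mathbb E|X'_g|\le6\eta\sqrt{NV}/h$. Substituting,
$$\mathbb E[\mathsf{SReg}]\ge\Big(\frac{c_1\kappa}2-\kappa^2\Big)N-\frac{3\kappa}a\sqrt{NV}-4V.$$
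Take $\kappa=\min\{a/2,\,c_1/4\}$. If $V/N$ is below a small constant depending on $d$, then $\mathbb E[\mathsf{SReg}]=\Omega_d(N)$. Otherwise, (12) gives $\mathbb E[\mathsf{BReg}]=\Omega_d(N)$. Since $N=T^{d/(d+2)}$, the proof is complete. ∎

### C.4 Proof of Theorem 5

Set
$$k=d+1,\qquad D=\lfloor\sqrt{k/200}\rfloor,\qquad q=100D,\qquad\lambda=1/q,\qquad H=2^D.$$
Choose $d_0$ so that $\beta:=\log_2(q)/D<1/5$ for all $d\ge d_0$. We first take $T=H^L$ for an integer $L$.

**Step I: the market.** Reserve $2D$ disjoint groups of $q$ assets, indexed by a depth in $[D]$ and a side (left or right). A *block* is a complete binary tree of depth $D$ in which each non-root node has an independent label. The label is a uniformly random asset from the group given by the node's depth and side.

Number the leaves $1,\dots,H$ from left to right. Let $c_i\in\Delta_k$ be uniform on the $D$ labels along the path to leaf $i$. Distinct leaves satisfy $\|c_i-c_{i'}\|_1\ge2/D$.

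Identify the rounds with the words in $[H]^L$, in lexicographic order. Give each word $v$ of length $|v|<L$ an independent block $(c^v_i)_{i\in[H]}$. Let $o$ be the uniform distribution on $[k]$, and define
$$f_\varnothing=0,\qquad f_{vi}=f_v+(1-\lambda)\lambda^{|v|}c_i^v,\qquad a_v=f_v+\lambda^{|v|}o\in\Delta_k.$$
In round $t$, the market draws $y_t$ from $u_t:=a_t$ and sets $r_t=e_{y_t}$.

Define the neighbourhoods $N(v)=\{x:\|x-a_v\|_1\le4\lambda^{|v|}\}$. They have the following properties.

- If $v'$ extends $v$, then $a_{v'}\in f_v+\lambda^{|v|}\Delta_k$, so $\|a_{v'}-a_v\|_1\le2\lambda^{|v|}$.
- Consequently $N(vi)\subseteq N(v)$. Also, $N(\varnothing)\supseteq\Delta_k$.
- For $i\ne i'$, we have $\|a_{vi}-a_{vi'}\|_1\ge2(1-\lambda)\lambda^{|v|}/D>8\lambda^{|v|+1}$. Hence distinct words of equal length have disjoint neighbourhoods.

**Step II: removing the sampling noise.** Let $\mathsf{Cal}=\sum_x\|\sum_{t:x_t=x}(e_{y_t}-x)\|_1$. By (3), Pinsker's inequality and Cauchy–Schwarz, $\mathsf{SReg}\ge\mathsf{Cal}^2/(2T)$.

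Round each $x_t$ by a fixed map to a point $\hat x_t$ of a finite set $X\subset\Delta_k$, with $\|x_t-\hat x_t\|_1\le1/T$. Let $P_t$ be the law of $\hat x_t$ given all labels. It is a function of $u_1,\dots,u_{t-1}$. Define
$$A_\tau(x)=\sum_{t\le\tau}P_t(x)(u_t-x),\qquad\Gamma=\mathbb E\sum_{x\in X}\|A_T(x)\|_1.$$
The triangle inequality, followed by Jensen's inequality conditionally on the labels, gives $\mathbb E[\mathsf{Cal}]\ge\Gamma-1$.

**Step III: errors persist.** For $|v|<L$ and $i\in[H]$, let $\tau(v,i)$ be the last round with prefix $vi$. Let $\tau(v,0)$ be one less than the first round with prefix $v$. Let $\mathcal F_{v,i}$ be generated by the labels that occur in $a_v$ or in $u_1,\dots,u_{\tau(v,i)}$. We claim that on the event $x\in N(v)$,
$$\mathbb E\big[\|A_{\tau(v,H)}(x)\|_1\ \big|\ \mathcal F_{v,i}\big]\ge\lambda\,\|A_{\tau(v,i)}(x)\|_1.\tag{13}$$

This is trivial for $i=H$. For $i<H$, write $\ell=|v|$, $A=A_{\tau(v,i)}(x)$ and $A'=A_{\tau(v,H)}(x)$. We cover the leaves after $i$ in the block of $v$ by subtrees. If $i\ge1$, their roots are the right siblings of the left children on the path to leaf $i$. If $i=0$, their roots are the two children of the root.

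The labels of these roots are independent of $\mathcal F_{v,i}$ and come from distinct groups. Let $\theta\in\{0,1\}^k$ be the indicator vector of this set of labels. Each coordinate of $\theta$ equals one with conditional probability at most $1/q$. Since $\|x-f_v\|_1\le5\lambda^\ell$, two applications of Markov's inequality show that, with conditional probability at least $1/2$,
$$|\langle\theta,x-f_v\rangle|\le\frac{20\lambda^\ell}q\qquad\text{and}\qquad|\langle\theta,A\rangle|\le\frac{4\|A\|_1}q.$$

Assume that both bounds hold. A round $t$ with prefix $vi'$, where $i'>i$, satisfies $u_t-f_v\ge(1-\lambda)\lambda^\ell c^v_{i'}$ coordinatewise. It also satisfies $\langle\theta,c^v_{i'}\rangle\ge1/D$. Therefore
$$\langle\theta,u_t-x\rangle\ge\frac{\lambda^\ell}{2D},\qquad\text{while}\qquad\|u_t-x\|_1\le6\lambda^\ell.$$
Let $\mu=\lambda^\ell\sum_{\tau(v,i)<t\le\tau(v,H)}P_t(x)$. However the investor behaves in these rounds,
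$$\|A'\|_1\ge\max\Big\{\|A\|_1-6\mu,\ \ \frac\mu{2D}-\frac{\|A\|_1}{25D}\Big\}\ge\frac{\|A\|_1}{50D}.$$
For the last inequality, use the first term if $\mu\le\|A\|_1/8$ and the second otherwise. This proves (13).

The neighbourhoods are nested, and $\mathcal F_{v,i}\subseteq\mathcal F_{v',j}$ when $v=v'j$. We may thus apply (13) to $v$ and then to each of its shorter prefixes in turn. On the event $x\in N(v)$, this gives
$$\mathbb E\big[\|A_T(x)\|_1\mid\mathcal F_{v,i}\big]\ge\lambda^L\|A_{\tau(v,i)}(x)\|_1.$$
By disjointness of the neighbourhoods, for every $\ell<L$ and $0\le i\le H$,
$$\mathbb E\sum_{|v|=\ell}\ \sum_{x\in X\cap N(v)}\|A_{\tau(v,i)}(x)\|_1\le\lambda^{-L}\Gamma.\tag{14}$$

**Step IV: errors occur.** Suppose $x\in N(v)\setminus N(vi)$. Every $u_t$ with prefix $vi$ is within $2\lambda^{|v|+1}$ of $a_{vi}$, whereas $x$ is at distance more than $4\lambda^{|v|+1}$. Hence
$$\|A_{\tau(v,i)}(x)\|_1+\|A_{\tau(v,i-1)}(x)\|_1\ge2\lambda^L\sum_{t\text{ with prefix }vi}P_t(x).$$
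If $x\notin N(t)$, then exactly one prefix $vi$ of $t$ has $x\in N(v)\setminus N(vi)$. Summing over $v$, $i$ and $x$, and using (14),
$$2\lambda^L\sum_t\mathbb P\big(\hat x_t\notin N(t)\big)\le2HL\,\lambda^{-L}\Gamma.$$

The leaf label used by round $t$ in its deepest block is independent of $\hat x_t$ and the other labels taken together. Its $q$ possible values give points $a_t$ at mutual distance $2(1-\lambda)\lambda^{L-1}/D>8\lambda^L$. At most one of them places $\hat x_t$ in $N(t)$, so $\mathbb P(\hat x_t\in N(t))\le1/q$. Since $\lambda^L=T^{-\beta}$, we conclude that
$$\Gamma\ge\frac{T^{1-2\beta}}{2HL}.$$

For large $T$, Step II now gives
$$\mathbb E[\mathsf{SReg}]\ge\frac{(\Gamma-1)^2}{2T}\ge\frac{T^{1-4\beta}}{32H^2L^2}.$$
For a general horizon, we use the largest power of $H$ not exceeding it, which loses a factor of at most $H$. Thus $\mathbb E[\mathsf{SReg}]\ge T^{1-5\beta}$ for all sufficiently large $T$. Finally, $\beta=O(\log d/\sqrt d)$. ∎
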